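# A square-root lower bound on the waste of checkpointing with fault prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the waste of coordinated checkpointing grows with the size of the platform when a fault predictor is available. We use the first-order waste model of Young and Daly, with a fixed checkpoint cost, and we assume that the components are independent and in steady state. Fault distributions, predictors and checkpointing strategies are otherwise arbitrary. We prove that the optimal waste on $N$ identical components is at least $\sqrt N-O(1)$ times the optimal waste on one component. For every large $N$, we also construct a predictor for which this ratio is at most $\sqrt N-1/8$. The smallest possible ratio is therefore $\sqrt N-\Theta(1)$. Our additive constant is large, but a second bound shows that the ratio is at least $\sqrt N/4.75$ for every $N$. Both bounds extend to heterogeneous platforms. Finally, we characterize, up to constant factors, the curves of waste against platform size that a predictor can produce.

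## 1 Introduction

Consider a job that runs on $N$ components, each with mean time between faults (MTBF) $\mu_{ind}$, and that takes coordinated checkpoints of length $C$. Leaving aside downtime and recovery, the period of Young [4] and Daly [5] leads to the waste $\sqrt{2NC/\mu_{ind}}$. Aupy, Robert, Vivien and Zaidouni [1] added a predictor with exact dates, recall $r$ and precision $p$. When this predictor is trusted, their optimal uncapped period leads to the waste

$$\sqrt{\frac{2(1-r)NC}{\mu_{ind}}}+\frac{rNC}{p\,\mu_{ind}}.$$

Prediction lowers the coefficient of $\sqrt N$, but it does not slow down the growth with $N$.

This formula covers one kind of predictor and one family of strategies. Could windows, confidence scores, long lead times, non-Exponential faults or non-periodic strategies lead to slower growth? There is some reason to hope so. Predictions are frequent on a large platform, and one well-placed checkpoint can serve many of them. Indeed, when the predictions of different components are synchronized, the waste need not grow at all (Section 5.3).

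We show that, in the first-order model, the answer is no for independent components in steady state. Let $W$ be the optimal waste of the platform over all strategies. Let $W_i$ be the optimal waste of component $i$ alone, with the same checkpoint cost. For $N$ identical components, we write $W(N)$ for $W$. Our contributions are the following:

(i) For every such platform, $W\ge \frac1{4.75}\big(\sum_iW_i^2\big)^{1/2}$.

(ii) For an absolute constant $K$,
$$W\ \ge\ \Big(\sum_iW_i^2\Big)^{1/2}-K\max_iW_i .$$
In particular, $W(N)\ge(\sqrt N-K)\,W(1)$. This is our main result.

(iii) The error term in (ii) has the right order. For every large $N$, some predictor has $W(N)\le(\sqrt N-\frac18)\,W(1)$.

(iv) Up to constant factors, and as long as the waste stays below 1, the possible curves $N\mapsto W(N)$ are exactly those that grow at least like $\sqrt N$ and at most like $N$ between any two sizes.

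Call *gain* the factor by which the best use of a predictor divides Young's waste. By (i) and (ii), the gain on a machine made of $\ell$ independent identical partitions is at most $\min\{4.75,\ 1+O(\ell^{-1/2})\}$ times the gain on one partition.

Section 2 sets up the framework. We prove (i) in Section 3 and (ii) in Section 4. The constructions for (iii) and (iv) are in Section 5. We discuss related work in Section 6 and conclude in Section 7.

## 2 Framework

### 2.1 Fault predictor

The *date* of a checkpoint is the time at which it completes. For component $i$, let $(\mathcal F^i_t)_{t\in\mathbb R}$ be a filtration, where $\mathcal F_t^i$ is the information available early enough to order a checkpoint with date $t$. It may include past faults, sensor readings, and predictions with any lead time.

The *risk* of component $i$ is the random measure $\Lambda_i$ such that $\Lambda_i(dt)$ is the expected number of faults in $dt$ given $\mathcal F^i_t$. Formally, it is the dual optional projection of the fault process. The expected lost work depends on the faults only through $\Lambda_i$. We therefore take $\Lambda_i$ as the primitive object, and we allow any random measure adapted to $\mathcal F^i$. For instance:

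- Exponential faults without prediction give $\Lambda_i(dt)=dt/\mu_{ind}$.
- The exact-date predictor of [1], with Poisson events, gives the density $(1-r)/\mu_{ind}$ plus an atom of mass $p$ at each predicted date.
- Prediction windows and Weibull faults give densities that vary with time.

We make two hypotheses throughout:

**(H1) Independence.** The filtrations $\mathcal F^1,\dots,\mathcal F^N$, and hence the risks, are independent.

**(H2) Steady state.** The law of each $\Lambda_i$ is invariant under time shifts, and its mean rate $1/\mu_i$ is finite.

We let $\Lambda=\sum_i\Lambda_i$ and $1/\mu=\sum_i1/\mu_i$. A group of components is itself a component, so a component may be a processor, a rack or a whole partition.

### 2.2 Checkpointing strategy

A *strategy* is a locally finite random set of checkpoint dates. It must be adapted to the joint information of the components, and it may use independent randomness. Time 0 counts as a free checkpoint. The *age* $a(t)$ is the time elapsed since the last checkpoint with date at most $t$. If $n(H)$ is the number of checkpoints in $(0,H]$, the waste of the strategy is

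$$\limsup_{H\to\infty}\frac1H\,\mathbb E\Big[C\,n(H)+\int_{(0,H]}a(t)\,\Lambda(dt)\Big].\tag{1}$$

This is the first-order accounting of [1, 4]: each checkpoint costs $C$, and each fault costs the time since the last checkpoint. Overlaps between these costs, such as two faults in one period, are not discounted. All our statements are about Equation (1).

We define $W$ as the infimum of (1) over all strategies, and $W_i$ as the same quantity for component $i$ alone. We set

$$S=\Big(\sum_iW_i^2\Big)^{1/2},\qquad w=\max_iW_i .$$

A downtime $D$ and a recovery $R$ would add $(D+R)/\mu_i$ to $W_i$, and the sum of these terms to $W$. By the triangle inequality, bounds (i) and (ii) remain true after this addition, so we omit these terms. **From now on, the time unit is chosen so that $C=1$.**

Three facts are immediate:

**(F1)** $W\le\sqrt{2/\mu}$. Use Young's period with a uniformly random offset.

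**(F2)** Removing components does not increase $W$, because a strategy can simulate the missing ones. In particular, $w\le W$.

**(F3)** $W\le\sum_iW_i$. Take the union of the individual strategies.

### 2.3 Fractional strategies

We often describe strategies on the whole real line. Dropping the dates before 0 increases no age, since time 0 is a checkpoint. We also use the standard rounding by a random shift (see, e.g., [6]).

**Lemma 1.** *Let $y$ be an adapted, nondecreasing, right-continuous process. There is a strategy such that, conditionally on $y$ and on the risks, the expectation of $n(H)$ is at most $y(H)-y(0)$, and the expectation of $a(t)$ is at most*
$$\int_0^\infty\big(1-y(t)+y(t-s)\big)^+\,ds .$$

*Proof.* Draw $U$ uniformly in $[0,1]$, and checkpoint whenever $\lfloor y(t)+U\rfloor$ jumps. The expected increase of this integer over $(0,H]$ is $y(H)-y(0)$. It has no jump in $(t-s,t]$ with probability $(1-y(t)+y(t-s))^+$, which bounds the probability that $a(t)\ge s$. ∎

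## 3 A bound for every platform size

In Sections 3 and 4 we assume that every $W_i$ is positive. By (F2), the other components can be removed without loss of generality. We fix

$$T=\frac{1-1/e}{W},\qquad\text{so that}\qquad W\le\frac1T\le2W.\tag{2}$$

We first show that the components, taken together, carry little risk at time scale $T$. We then use this to build a good strategy for each component alone.

### 3.1 Cells and requests

A *cell* is an interval $(s,s+T]$. Fix a cell and a component $i$. Let $t_0=s$, and let $t_{j+1}$ be the first $t\in(t_j,s+T]$ such that

$$\int_{(t_j,t]}(u-t_j)\,\Lambda_i(du)\ge1 .$$

This is the part-period rule of lot sizing (see [7]). Each step consumes a mass at least $1/T$, so the construction stops after a finite number $n_i$ of steps. We call $t_1,\dots,t_{n_i}$ the *requests* of the component in the cell. Define

$$k_i=n_i+\int_{(t_{n_i},\,s+T]}(u-t_{n_i})\,\Lambda_i(du),\qquad L_i=\int_{(s,\,s+T]}(u-s)\,\Lambda_i(du),\qquad \kappa_i=\mathbb E\,k_i .$$

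By (H2), $\kappa_i$ does not depend on the cell. We have $k_i=L_i$ if $L_i<1$, and $k_i\ge1$ otherwise. We also have the following property.

**(F4)** If checkpoints are taken at $s$ and at every request, then the integral of the age against $\Lambda_i$ over the cell is at most $k_i$.

Indeed, each open interval $(t_j,t_{j+1})$ contributes at most 1, the age is zero at each request, and the final piece contributes at most $k_i-n_i$.

### 3.2 Waste of the platform

**Lemma 2.** $\sum_i\kappa_i\le1$.

*Proof.* Take any strategy. Let $X$ be its cost in a cell, that is, the number of its checkpoints in the cell plus the integral of $a$ against $\Lambda$ over the cell.

Each interval $(t_j,t_{j+1}]$ of component $i$ either contains a checkpoint or causes a loss at least 1. The final piece either contains a checkpoint or causes a loss at least $k_i-n_i$, which is less than 1. Hence $X\ge k_i$ for all $i$.

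Moreover, either the cell contains a checkpoint or $X\ge\sum_iL_i$. Hence $X\ge\min(1,\sum_ik_i)$. Together, these bounds give

$$X\ge\min\Big(1,\sum_ik_i\Big)+\max_i\,(k_i-1)^+ .$$

Summing over consecutive cells shows that $TW$ is at least the expectation of the right-hand side.

Let $x=\sum_i\mathbb E\min(k_i,1)$. The first term is at least $1-\prod_i(1-\min(k_i,1))$. By (H1), its expectation is at least $1-e^{-x}$. Since $TW=1-1/e$, we get $x\le1$.

For $z>0$, let $x(z)=\sum_i\mathbb P(k_i>1+z)$, which is at most $x$. By (H1) again, the second term exceeds $z$ with probability at least $1-e^{-x(z)}$. As $1-e^{-u}\ge(1-1/e)u$ on $[0,1]$, we obtain

$$1-\frac1e=TW\ge\Big(1-\frac1e\Big)\Big(x+\int_0^\infty x(z)\,dz\Big)=\Big(1-\frac1e\Big)\sum_i\kappa_i .\qquad∎$$

### 3.3 Waste of a single component

Fix $i$, and partition the line into cells with a uniformly random offset. Let $\eta(t)-\eta(s)$ be the number of requests in $(s,t]$, averaged over the offset. Consider the strategy that checkpoints at all cell boundaries and all requests. Given $\Lambda_i$, the union bound shows that it has no checkpoint in $(t-s,t]$ with probability at least $1-s/T-\eta(t)+\eta(t-s)$. Its expected age at time $t$ is therefore at least

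$$A(t)=\int_0^\infty\Big(1-\frac sT-\eta(t)+\eta(t-s)\Big)^+ds .$$

By (F4), the mean of $\int A\,d\Lambda_i$ per unit of time is at most $\kappa_i/T$.

We now stretch the period by a factor $\beta\ge1$, by applying Lemma 1 to $y(t)=t/(\beta T)+\eta(t)$. The resulting strategy has three sources of waste:

(1) **Periodic checkpoints.** They cost $1/(\beta T)$.

(2) **Requests.** They cost $\mathbb E\,n_i/T\le\kappa_i/T$.

(3) **Faults.** After a change of variable, the bound of Lemma 1 on the expected age becomes
$$\beta\int_0^\infty\Big(1-\frac sT-\eta(t)+\eta(t-\beta s)\Big)^+ds\le\beta A(t),$$
because $\eta$ is nondecreasing. Faults thus cost at most $\beta\kappa_i/T$.

Summing up, $TW_i\le1/\beta+\kappa_i+\beta\kappa_i$ for every $\beta\ge1$. Since $W_i>0$, this forces $\kappa_i>0$. By Lemma 2 we may take $\beta=\kappa_i^{-1/2}$, which gives $TW_i\le3\sqrt{\kappa_i}$. Squaring and summing over $i$ gives $TS\le3$. We have proved:

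**Theorem 1.** *Under (H1) and (H2), $\;W\ge\dfrac{1-1/e}{3}\,S\ge\dfrac{S}{4.75}$.*

## 4 The sharp bound

A platform strategy can beat Young's formula by placing its checkpoints just before upward fluctuations of the total risk. These fluctuations come from bursts in the individual risks, and a component running alone can exploit its own bursts too. We measure the bursts, after a truncation, by a single number $\sigma$. We show that the platform benefits at most linearly in $\sigma$, while the separate components benefit at least quadratically in $\sigma$, with a coefficient of order $1/w$. The difference is $O(w)$ whatever the value of $\sigma$.

### 4.1 Advancing periodic checkpoints

With period $P$ and a random offset, the expected age is $P/2$ at all times. The next lemma lowers it on demand, and without advance notice.

**Lemma 3.** *Let $P>0$. Let $g$ be an adapted right-continuous process with values in $[0,1/10]$, such that $g(t)+t/P$ is nondecreasing. There is a strategy such that, conditionally on $g$ and on the risks,*

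$$\mathbb E\,a(t)\le P\Big(\frac12-\frac{g(t)}4\Big),\qquad \mathbb E\,n(H)\le\frac HP+\frac{20}P\int_0^Hg(t)\,dt+3 .$$

*Proof.* By rescaling time, we may assume $P=1$. Apply Lemma 1 to

$$y(t)=t+g(t)+z(t),\qquad\text{where}\quad z'(t)=4\sum_{j=0}^4g(t-j/4).$$

We have $y(H)-y(0)\le H+\frac1{10}+20\int_{-1}^Hg$, which gives the bound on $n(H)$.

Fix $t$, and let $J=\int_0^{5/4}g(t-s)\,ds$. Then $J\le1/8$ and $z(t)-z(t-1/4)=4J$. The integrand of Lemma 1 vanishes for $s\ge5/4$. For smaller $s$, it is at most

$$g(t-s)+\big(1-s-g(t)-z(t)+z(t-s)\big)^+ .$$

The second term is at most $1-s-g(t)$ on $[0,\frac14]$, at most $1-s-4J$ on $[\frac14,\frac12]$, and at most $(1-s)^+$ elsewhere. The first two bounds are valid because they are nonnegative on their ranges. The integral is thus at most $J+\frac12-\frac{g(t)}4-J$. ∎

### 4.2 Waste of a single component

Fix $i$, and set

$$P=2/W_i,\qquad m=80\,W_i,\qquad\text{so that}\quad Pm=160 .$$

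Partition the line into cells with a uniformly random offset, drawn independently for each component. The *truncated risk* $\Lambda_i'$ keeps the first $m$ units of mass in each cell $(s,s+T]$:

$$\Lambda'_i((s,t])=\min\big(\Lambda_i((s,t]),\,m\big),\qquad s<t\le s+T .$$

A cell becomes *saturated* at the first time, if any, at which this mass reaches $m$. Let $M_i$ be the truncated mass of a cell, and define

$$\lambda_i=\frac{\mathbb E\,M_i}{T},\qquad\sigma_i^2=\mathbb E\,M_i^2,\qquad\lambda=\sum_i\lambda_i,\qquad\sigma^2=\sum_i\sigma_i^2 .$$

Thanks to the offsets, the measures $\Lambda'_i$ are independent and stationary, with mean rates $\lambda_i$.

We first bound these quantities. The second half of a cell has $\Lambda_i$-mass at most $2L_i/T$, and the mass of the first half has the same law. Hence $\mathbb E\min(T\Lambda_i(\text{cell}),1)\le4\kappa_i$. Since $Tm\le80$ by (F2) and Equation (2), we get

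$$\lambda_iT^2\le320\,\kappa_i .\tag{3}$$

Using $M_i\le80w$ and Lemma 2, we deduce

$$\sigma^2\le80\,w\lambda T\le51200\,wW .\tag{4}$$

**The strategy.** For $t$ in the cell $(s,s+T]$, let $G(t)=\Lambda'_i((s,t])/(10m)$. Define

$$g(t)=\sup_{t'\le t}\Big(G(t')-\frac{t-t'}P\Big).$$

Then $0\le G\le g\le1/10$, and $g(t)+t/P$ is nondecreasing. The process $G$ is right-continuous except for downward jumps just after cell boundaries, so $g$ is right-continuous. We take the checkpoints given by Lemma 3. We add one checkpoint at each saturation time and one at each request.

Consider a cell, and let $u=M_i/m\in[0,1]$. We charge four sources of waste to this cell:

(1) **Checkpoints of Lemma 3.** In the cell, $G$ is at most $u/10$. After the cell ends, its influence on $g$ decreases at speed $1/P$. Its contribution to $\int g$ is thus at most $uT/10+u^2P/200$. The cost charged to the cell is at most
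$$\frac TP+\frac{2uT}P+\frac{u^2}{10}.$$

(2) **Additional checkpoints.** A saturated cell has $u=1$, and there are $n_i\le k_i$ requests. The cost is at most $u^2+k_i$.

(3) **Truncated risk.** A nondecreasing right-continuous function $F$ that goes from 0 to $M_i$ satisfies $\int F\,dF\ge M_i^2/2$. Hence $\int G\,d\Lambda_i'\ge M_i^2/(20m)$ over the cell. By Lemma 3 and $g\ge G$, the expected loss due to $\Lambda'_i$ is at most
$$\frac{PM_i}2-\frac{PM_i^2}{80m}=\frac{PM_i}2-2u^2 .$$

(4) **Remaining risk.** In the cell, the measure $\Lambda_i-\Lambda'_i$ vanishes before the saturation time. From that time on, the age is at most what it would be with checkpoints at $s$ and at the requests. By (F4), the loss is at most $k_i$.

Boundary effects at times 0 and $H$ vanish in Equation (1). Adding the four terms and taking expectations, we obtain

$$TW_i\le\frac{TW_i}2+\frac{\lambda_iT}{W_i}+\frac{\lambda_iT^2}{80}+2\kappa_i-\frac9{10}\cdot\frac{\sigma_i^2}{6400\,W_i^2}.$$

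We subtract $TW_i/2$, multiply by $2W_i/T$, and use Equation (3):

$$W_i^2\le2\lambda_i+\frac{12\,\kappa_iW_i}T-\frac{\sigma_i^2}{4000\,W_iT}.$$

Finally, we sum over $i$, using $W_i\le w$, Lemma 2 and Equation (2):

$$S^2\le2\lambda+24\,wW-\frac{W\sigma^2}{4000\,w}.\tag{5}$$

### 4.3 Waste of the platform

We need a maximal inequality for monotone processes. Inequalities of this kind are classical [9], and we include a short proof.

**Lemma 4.** *Let $F_1,\dots,F_N$ be independent, bounded, nondecreasing, right-continuous processes on $[0,T]$, with $F_i(0)=0$. Let $Z=\sum_i(F_i-\mathbb EF_i)$. Then*
$$\mathbb E\,[\sup Z-\inf Z]\le4\Big(\sum_i\mathbb E\,F_i(T)^2\Big)^{1/2}.$$

*Proof.* Let the $\varepsilon_i$ be independent random signs, and the $\gamma_i$ independent standard Gaussians. Symmetrization, followed by Jensen's inequality with $\mathbb E|\gamma_i|=\sqrt{2/\pi}$, gives

$$\mathbb E\sup Z\le2\,\mathbb E\sup_t\sum_i\varepsilon_iF_i(t)\le\sqrt{2\pi}\;\mathbb E\sup_t\sum_i\gamma_iF_i(t).$$

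Condition on the $F_i$, and let $v(t)=\sum_iF_i(T)F_i(t)$. For $s\le t$, monotonicity gives $\sum_i(F_i(t)-F_i(s))^2\le v(t)-v(s)$.

The Sudakov–Fernique inequality [10] states that if every increment of one centered Gaussian process has variance at most that of the same increment of another, then the first process has the smaller expected supremum. We compare with a Brownian motion at time $v(t)$, whose expected supremum is at most $\sqrt{2v(T)/\pi}$. This gives $\mathbb E\sup Z\le2\,\mathbb E\sqrt{v(T)}\le2\sqrt{\mathbb E\,v(T)}$. The same argument applies to $-Z$. ∎

We now prove that

$$\sqrt{2\lambda}\le W+40\,\sigma .\tag{6}$$

We may assume that $\sqrt{2\lambda}>W$. Let $\theta=\sqrt{2/\lambda}$, so that $\theta<2/W\le4T$. Take any strategy for the platform, and let $b(t)=\min(a(t),\theta)$. With $\Lambda'=\sum_i\Lambda_i'$, its cost up to time $H$ is at least

$$\Big[n(H)+\lambda\int_0^Hb(t)\,dt\Big]+\int_{(0,H]}b(t)\,\big(\Lambda'(dt)-\lambda\,dt\big).$$

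We bound the two parts separately.

(1) **Mean risk.** The checkpoints cut $[0,H]$ into at most $n(H)+1$ gaps. On a gap of length $x$,
$$\lambda\int b\ \ge\ \lambda\Big(\theta x-\frac{\theta^2}2\Big)=\sqrt{2\lambda}\,x-1 .$$
The bracket is therefore at least $\sqrt{2\lambda}\,H-1$.

(2) **Fluctuations.** Consider a block $(jT,(j+1)T]$. Let $F_i(t)=\Lambda'_i((jT,jT+t])$, let $Z$ be as in Lemma 4, and let $\omega=\sup Z-\inf Z$. The signed measure $\Lambda'(dt)-\lambda\,dt$ gives mass at least $-\omega$ to every subinterval of the block.

Cut the block into pieces, starting a new piece at each checkpoint. On each piece, $b$ is nondecreasing, so the sets $\{b>h\}$ are intervals. Integrating over $h$, the piece contributes at least $-\omega\sup b$. This supremum is at most $\theta$ on the first piece, and at most the length of the piece on the others. The block thus contributes at least $-(\theta+T)\,\omega\ge-5T\omega$. This holds for every outcome, however the checkpoints were chosen.

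The block meets at most two cells of component $i$, so $\mathbb E\,F_i(T)^2\le4\sigma_i^2$. Lemma 4 gives $\mathbb E\,\omega\le8\sigma$. Hence the fluctuations contribute at least $-40\sigma$ per unit of time.

Every strategy therefore has waste at least $\sqrt{2\lambda}-40\sigma$, which proves Equation (6).

### 4.4 Comparing the two bounds

Substituting Equation (6) into Equation (5) gives

$$S^2\le W^2+W\Big(80\,\sigma-\frac{\sigma^2}{4000\,w}\Big)+1600\,\sigma^2+24\,wW .$$

The expression in parentheses is a concave quadratic in $\sigma$, with maximum $6.4\cdot10^6\,w$. By Equation (4), $1600\,\sigma^2\le8.2\cdot10^7\,wW$. Thus $S^2\le W^2+2KwW\le(W+Kw)^2$ with $K=5\cdot10^7$. We have proved:

**Theorem 2.** *There is an absolute constant $K$ such that, under (H1) and (H2),*
$$W\ge\Big(\sum_iW_i^2\Big)^{1/2}-K\max_iW_i .$$
*For identical components, $W(N)\ge(\sqrt N-K)\,W(1)$.*

The bound is uniform, so the predictor and the fault distribution may be chosen as functions of $N$. We have not tried to optimize $K$. With the value above, Theorem 1 is the stronger of the two bounds at the size of existing machines.

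## 5 Examples

### 5.1 The error term is necessary

We construct a predictor with exact dates, recall 1, and any precision $p\in(0,1]$. Let $\tau=2/(Np)$. Component $i$ has a known phase $U_i$, uniform in $[0,1)$, and the phases are independent. Its predicted dates are $(U_i+j)\tau$ for $j\in\mathbb Z$, and each one is an atom of risk of mass $p$. Hypotheses (H1) and (H2) hold. All wastes below are proportional to $p$, so they can be made as small as desired.

**One component.** Group the predicted dates by their most recent checkpoint. In a group of size $j$, the ages are at least $0,\tau,\dots,(j-1)\tau$. Including its checkpoint, the group costs at least

$$1+p\tau\,\frac{j(j-1)}2=1+\frac{j^2-j}N\ge j\Big(\frac2{\sqrt N}-\frac1N\Big).$$

Together with (F1), this gives

$$\frac2{\sqrt N}-\frac1N\le\tau\,W(1)\le\frac2{\sqrt N}.\tag{7}$$

**The platform.** Checkpoint at the dates $(s+j)\tau$, for some $s\in[0,1)$. Each period costs

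$$1+\frac2N\sum_i\big((U_i-s)\bmod1\big)=1+\frac2N\sum_iU_i-2\Big(s-\frac{\#\{i:U_i<s\}}N\Big).$$

Choose $s$ to maximize the last parenthesis. The maximum is the one-sided Kolmogorov–Smirnov statistic $\Delta_N$, so $\tau W(N)\le2-2\,\mathbb E\Delta_N$.

Smirnov's theorem [11] states that $\mathbb P(\sqrt N\Delta_N>x)\to e^{-2x^2}$ for every $x>0$. By Fatou's lemma, $\liminf\sqrt N\,\mathbb E\Delta_N\ge\sqrt{\pi/8}>5/8$. For large $N$, Equation (7) then gives

$$\sqrt N\,W(1)-W(N)\ \ge\ \frac1\tau\Big(2\,\mathbb E\Delta_N-\frac1{\sqrt N}\Big)\ \ge\ \frac1{4\tau\sqrt N}\ \ge\ \frac{W(1)}8 .$$

Combining this with Theorem 2, we obtain:

**Theorem 3.** *For all large enough $N$, the infimum of $W(N)/W(1)$ over platforms of identical components that satisfy (H1), (H2) and $W(1)>0$ lies between $\sqrt N-K$ and $\sqrt N-\frac18$.*

### 5.2 Waste as a function of platform size

Fix an integer $N_{\max}$. We say that a positive function $f$ on $[1,N_{\max}]$ is *admissible* if $f(x)/\sqrt x$ is nondecreasing and $f(x)/x$ is nonincreasing. Such a function is continuous. Let $\varphi(x)=\min(x,\sqrt x)$.

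**From a predictor to a curve.** Assume $W(1)>0$, and let $N\le N'$. Apply Theorem 1 and (F2) to $\lfloor N'/N\rfloor$ groups of $N$ components. Apply (F2) and (F3) to $\lceil N'/N\rceil$ such groups. We get

$$\frac17\sqrt{\frac{N'}N}\;W(N)\le W(N')\le\frac{2N'}N\,W(N).$$

The function $f(x)=\max_{N\le N_{\max}}W(N)\,\varphi(x/N)$ is admissible, as a maximum of admissible functions. The inequalities above give $W(N)\le f(N)\le7\,W(N)$.

**From a curve to a predictor.** Let $f\le1$ be admissible. We discretize $f$ in the way that is usual for quasi-concave functions [12]. Set $x_0=1$, and let $x_{j+1}$ be the least $x\in[x_j,N_{\max}]$ such that

$$\frac{f(x)}{\sqrt x}\ge\frac{2f(x_j)}{\sqrt{x_j}}\qquad\text{and}\qquad\frac{f(x)}x\le\frac{f(x_j)}{2x_j}.$$

When there is no such $x$, append $N_{\max}$ as the last point. The sequence is finite, because the two conditions force $x\ge16x_j$. Let $f_j(x)=f(x_j)\,\varphi(x/x_j)$. Admissibility gives $f_j\le f$. We claim that

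$$\sum_jf_j\le5f\qquad\text{and}\qquad\max_jf_j\ge f/2.\tag{8}$$

For the first bound, fix $x$ and set the last point aside. Among the points $x_j\le x$, the value $f_j(x)$ at least doubles from one index to the next. Among the points $x_j>x$, it at least halves. Each of these two sums is at most $2f(x)$, and the last point adds at most $f(x)$.

For the second bound, note that at $x_{j+1}$ at least one of the two conditions is tight or violated. If it is the first, then $f\le2f_j$ on $[x_j,x_{j+1}]$. If it is the second, then $f\le2f_{j+1}$ on this interval.

Now give each component one independent class of exact-date predictions for each index $j$. Class $j$ is a Poisson process of rate $f(x_j)/x_j$. Each of its predictions carries the label $j$ and is correct, independently, with probability $p_j=f(x_j)$. There are no other faults, so faults are Exponential.

On $N$ components, class $j$ has rate $\nu=Nf(x_j)/x_j$, and $\min(\nu,\sqrt{\nu p_j})=f_j(N)$. We bound the optimal waste of this class alone:

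(1) **Upper bound.** We can either checkpoint at every predicted date or use (F1). The waste is at most $\sqrt2\,f_j(N)$.

(2) **Lower bound.** Let $h=1/f_j(N)$, so that $\nu h\ge1$ and $\nu p_jh^2\ge1$. In an interval $(s,s+h]$, every strategy pays at least $\min(1,L)\ge1-e^{-L}$, where $L$ is the sum of $p_j(t-s)$ over the predicted dates $t$ in the interval. For a Poisson process,
$$-\ln\mathbb E\,e^{-L}=\nu\int_0^h(1-e^{-p_ju})\,du\ \ge\ \Big(1-\frac1e\Big)\frac{\nu h\min(1,p_jh)}2\ \ge\ \frac{1-1/e}2 .$$
The expected cost of the interval therefore exceeds $1/4$, and the waste is at least $f_j(N)/4$.

The classes are independent, so (F2) and (F3) apply to them as they do to components. With Equation (8), we get $f(N)/8\le W(N)\le5\sqrt2\,f(N)$. To summarize:

**Theorem 4.** *Consider identical components under (H1) and (H2), and sizes $N\le N_{\max}$.*

*(a) If $W(1)>0$, there is an admissible $f$ such that $f(N)/7\le W(N)\le f(N)$ for all $N$.*

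*(b) For every admissible $f\le1$, there is a component with Exponential faults and an exact-date predictor, whose predictions are labeled with their precision, such that $f(N)/8\le W(N)\le8f(N)$ for all $N$.*

### 5.3 Both hypotheses are needed

Take the periodic predictions of Section 5.1, but with $p\tau\ge1$ and with the same phase for all components. For one component, a group of $j$ predicted dates costs at least $1+j(j-1)/2\ge j$, so $W(1)=1/\tau$. One checkpoint per period protects the whole platform, so $W(N)=W(1)$ for all $N$.

If the common phase is uniformly random, (H2) holds and (H1) fails. If it is deterministic, (H1) holds and (H2) fails. Hence neither hypothesis can be dropped. When dependencies are confined within racks, our theorems apply with racks as the components.

## 6 Related work

The closest work is [1] and its two sequels. In [2], the decision to trust a prediction depends on its position in the period, and the optimal threshold is computed. In [3], the analysis of prediction windows is refined. These papers describe a predictor by a few parameters and optimize within families of strategies built on periodic checkpoints. We are not aware of an earlier bound that relates the optimal waste at two platform sizes for arbitrary predictors and strategies.

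Several authors consider a fault rate $h(t)$ that varies with time, and use a checkpoint frequency proportional to $\sqrt{h(t)}$. Examples are Ling, Mi and Lin [13] and, more recently, Jia et al. [14], who quantify the benefit over a fixed period. In that approximation the waste is $\mathbb E\sqrt{2Ch(t)}$, and $W\ge S$ follows at once from the convexity of the Euclidean norm. The approximation requires the rate to be nearly constant between checkpoints, which excludes exact dates and short windows. Theorem 3 shows that $W\ge S$ is false in general.

Equation (1) is also the cost in the lot-sizing problem of Wagner and Whitin [15], with checkpoints as orders and risk as demand. For constant demand rates, the equality $W=S$ underlies the square-root law for centralizing inventories [16]. Theorems 1 and 2 can be read as one-sided versions of that law for arbitrary independent stationary demands with forecasts.

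Several of our tools are borrowed. These are the rounding in Lemma 1 [6], the rule that defines requests [7], the maximal inequality [9, 10], and the discretization in Section 5.2 [12]. The factor $1-1/e$ in Lemma 2 comes from the usual correlation-gap computation [8]. The step that we believe to be new is the balance between Equations (5) and (6), in which the same bursts are used on both sides of the comparison.

## 7 Conclusion

We have bounded what fault prediction can do for the scalability of coordinated checkpointing. In the first-order model, with a fixed checkpoint cost and independent components in steady state, the conclusions are the following:

- The square-root growth in the formulas of Young, Daly and Aupy et al. cannot be improved by any predictor or strategy. The smallest possible value of $W(N)/W(1)$ is $\sqrt N-\Theta(1)$.
- The gain due to prediction on one partition bounds the gain on a machine made of identical partitions, up to a factor that is at most 4.75 and that tends to 1 as the number of partitions grows.
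- Up to constant factors, every waste curve below 1 that a predictor can produce is already produced by exact-date predictions with several levels of precision.

Two questions remain open: the best constants in Theorems 1 and 2, and whether the bounds survive in a model that discounts overlapping costs, which matters when the waste is close to 1.
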